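\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\rd}[1]{\langle #1\rangle}
\begin{document}

\title{The Approximate Capacity of Random Linear Primitive Relay Channels via Kakeya Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the primitive relay channel in which the source sends an $M\times T$ matrix over $\Fq$, the destination and the relay receive $N_Y\le M$ and $N_Z\le M$ independent, uniformly random linear combinations of its rows, and each knows only its own coefficients. For $N_Y=N_Z=N$ this is a symmetric relay channel in the sense of Cover. We determine the capacity for every relay link rate $R_0$, to within a number of bits that does not depend on $q$, $M$ or $R_0$. In the symmetric case, up to this gap, a gain of $kT\log q$ bits with integer $k\le\min\{N,M-N\}$ costs a link rate of $(kT+k^2)\log q$, whereas the cut-set bound charges $kT\log q$. The symmetric formula is asymptotically exact as $q\to\infty$, and over every fixed field as $\min\{N,T\}\to\infty$. It shows that the cut-set bound can exceed the capacity by a factor arbitrarily close to $2$, the largest possible for a symmetric channel. The converse holds for all codes and rests on an entropy form of the Kakeya maximal inequality.

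For Rayleigh fading with signal-to-noise ratio $P$ and coherence time $T=1$, the same formula holds to within $O(\log\log P)$. A code built from a Besicovitch set shows that this order is attained on the real channel with two transmit antennas and single-antenna receivers. For $T\ge2$, we obtain the degrees of freedom of the real channel assuming the Kakeya maximal conjecture in $\mathbb R^{T+1}$. For every $T$ and $M\ge N_Y+N_Z$, we determine unconditionally the link rate needed for full degrees of freedom.
\end{abstract}

\section{Introduction}

In a primitive relay channel, the input $X$ of a source is observed by a destination as $Y$ and by a relay as $Z$, and the relay has a noiseless link of rate $R_0$ to the destination. Cover \cite{Cover} asked for the capacity $C(R_0)$ in the symmetric case, where $Y$ and $Z$ are conditionally i.i.d.\ given $X$, and in particular for the least $R_0$ at which it reaches $C(\infty)$. The cut-set bound \cite{CEG} credits the destination with one message bit for each bit on the link, although a relay that cannot decode must spend part of the link on its own noise. Zhang \cite{Zhang} showed with the blowing-up lemma that some loss is unavoidable, and Xue \cite{Xue} gave a computable estimate of it. Wu, \"Ozg\"ur and Xie \cite{WOX} turned the question into an entropy inequality. If the relay's message $I_n$ has $H(I_n|X^n)=na$, then $a$ bits of the link are wasted per channel use, and the useful part $I(I_n;X^n)-I(I_n;Y^n)$ is bounded in terms of $\sqrt a$.

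Since then, the critical rate has been found for the Gaussian channel \cite{WBO}, for the binary symmetric channel \cite{BWO}, and for general classes of channels \cite{Liu,EGN}. Tighter upper bounds have come from reverse hypercontractivity \cite{LO} and from auxiliary random variables \cite{GN,EGN}. These results locate the end of the curve $C(R_0)$ and bound it from above, but they leave a gap to the achievable rates in between. The exact result of Aleksic, Razaghi and Yu \cite{ARY} concerns an asymmetric channel whose relay observes only noise.

In this paper we find the whole curve, up to lower order terms, for a family of channels on which the cut-set bound is wrong to first order. Each receiver observes random linear combinations of the transmitted packets, together with its own coefficients. This models random linear network coding \cite{Ho}, and over $\mathbb R$ or $\mathbb C$ it becomes the multiple-antenna fading channel with local channel knowledge. If the destination knew the relay's coefficients, the cut-set bound would be tight to within a constant \cite{ADT}. Schemes that compress the coefficients along with the signal are studied in \cite{Kang,Xu}. We show that a simple scheme of this kind is optimal up to the stated gaps, among all codebooks and relay functions.

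Our converse follows the plan of \cite{WOX}, with a different geometry. Once the other coefficients are fixed, one coefficient $u$ and one received packet form a point $(u,A+uB)$ on a line whose direction is a transmitted packet $B$. The Kakeya maximal inequality limits the overlap of lines with different directions. In terms of entropy, it says that the point is as informative as the direction, except for $T$ bits for each bit of entropy that $u$ lacks. We use this to exchange the relay's packets for the destination's, one at a time, along each anti-diagonal of the relay's coefficient matrix. Different anti-diagonals involve different coefficients, so their costs add, and the sum is the quadratic overhead of the scheme.

The Kakeya estimates themselves are due to C\'ordoba \cite{Cordoba} in the plane and to Ellenberg, Oberlin and Tao \cite{EOT} over finite fields. For $T=1$ they rest on a count of pairwise intersections, as does the aligned image sets method of Davoodi and Jafar \cite{DJ}.

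\subsection{Organization of the Paper}
Section \ref{S:model} defines the channels and Section \ref{S:existing} recalls the earlier bounds. Section \ref{S:main} states our results, and Section \ref{S:sym} applies them to Cover's setting. Sections \ref{S:ff}--\ref{S:crit} contain the proofs, and Section \ref{S:concl} concludes.

\section{Channel Model}\label{S:model}

Fix positive integers $M,T,N_Y,N_Z$ with $N:=\max\{N_Y,N_Z\}\le M$. In one channel use the source sends a matrix $X\in\mathbb K^{M\times T}$ over a field $\mathbb K$. A code of length $n$ and rate $R$ consists of $2^{nR}$ codewords, a relay map $I_n=f_n(Z^n)$ with at most $2^{nR_0}$ values, and a decoder that observes $(Y^n,I_n)$. The capacity $C(R_0)$ is the supremum of the rates at which the average error probability can be made to vanish. Logarithms are to base $2$.

\subsection{The Finite-Field Channel}
Here $\mathbb K=\Fq$ and
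$$Y=(G_Y,\;G_YX),\qquad Z=(G_Z,\;G_ZX).$$
The matrices $G_Y\in\Fq^{N_Y\times M}$ and $G_Z\in\Fq^{N_Z\times M}$ are uniform, independent of each other and of the input, and drawn afresh in each use. We write $L=\log q$.

\subsection{The Fading Channel}
Here $\mathbb K$ is $\mathbb R$ or $\mathbb C$, with real dimension $\kappa$, and
$$Y=(G_Y,\;G_YX+P^{-1/2}W_Y),\qquad Z=(G_Z,\;G_ZX+P^{-1/2}W_Z).$$
All entries of $G_Y,G_Z,W_Y,W_Z$ are i.i.d.\ standard Gaussian over $\mathbb K$, and $P\ge4$. Each codeword satisfies $\sum_t\|x_t\|^2\le nT$ in the Frobenius norm. One channel use is thus one coherence block of length $T$.

Let $Q=\lceil\sqrt P\rceil$. Let $\Lambda\subset\mathbb K$ be the lattice of points whose real coordinates are multiples of $1/Q$, and let $\Lambda_0$ consist of those with coordinates in $[0,1)$. We write $\rd{x}$ for $x$ rounded down to $\Lambda$ in each real coordinate, and set
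$$q=|\Lambda_0|=Q^\kappa,\qquad L=\log q=\tfrac\kappa2\log P+O(1).$$
The letter $c$ denotes a finite constant, depending only on $M$ and $T$, that may change from line to line. For the finite-field channel we put $\Lambda=\Lambda_0=\Fq$ and $\rd{x}=x$.

\section{Existing Upper Bounds}\label{S:existing}

\begin{proposition}[Cut-set bound \cite{CEG}]
Every achievable rate satisfies
$$R\le\sup_{p(x)}\min\{I(X;Y,Z),\;I(X;Y)+R_0\}.$$
\end{proposition}

Both bounds of \cite{WOX} subtract a penalty $a$ from the second term. In their first bound the penalty never exceeds $2/\ln2$ bits. Their second bound reduces to the cut-set bound when every input has an impossible output, as it does in our finite-field channel. We need a penalty that grows without limit.

We start from the following bound, which is \cite[Proposition 1]{EGN} for conditionally independent outputs. Appendix \ref{A:EGN} recalls the proof, so as to cover the fading channel as well.

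\begin{proposition}[El Gamal, Gohari and Nair]\label{P:EGN}
For every $R<C(R_0)$ there are a finitely supported input $X$ and a random variable $V$, with the destination's channel matrix and noise independent of $(V,X,Z)$, such that
\begin{align}
R&\le I(X;Z)+I(X;Y|V)-I(X;Z|V),\label{E:egn1}\\
R&\le I(X;Y)+R_0-a,\qquad a:=I(V;Z|X).\label{E:egn2}
\end{align}
For the fading channel, $\Ex\|X\|^2\le T$.
\end{proposition}

To use this bound, one must know how large $I(X;Y|V)-I(X;Z|V)$ can be for a given $a$, over arbitrary joint distributions. This is the problem that we solve.

\section{Approximate Capacity of Random Linear Relay Channels}\label{S:main}

\begin{definition}
Let $\bar d=\min\{M,N_Y+N_Z\}$. Let $\Gamma$ be the function that equals $(d-N_Y)^+(d-N_Z)^+$ at integers $d$ and is linear between consecutive integers. For $\rho\ge0$ let
$$D(\rho)=\max\{d\le\bar d:\;T(d-N_Y)+\Gamma(d)\le\rho\}.$$
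\end{definition}

If the source sends $d$ packets, the destination lacks $k=d-N_Y$ equations. The relay can supply them in reduced echelon form, which takes $kT$ symbols of data and $k(d-N_Z)$ coefficients. Thus $D(\rho)$ is the number of packets that this scheme delivers, with time sharing, over a link of $\rho$ symbols.

\subsection{Finite Fields}

\begin{theorem}\label{T:ff}
For the finite-field channel and every $R_0\ge0$,
$$TL\,D\!\left(\frac{R_0}{L}\right)-(2T+N+4)\;\le\;C(R_0)\;\le\;TL\,D\!\left(\frac{R_0+\Delta}{L}\right),$$
where
$$\Delta=2N\min\left\{N,\;\log N+2L+\frac NT\right\}.$$
In particular, $C(R_0)\le TL\,D(R_0/L)+2N^2$.
\end{theorem}

The last statement holds because $D$ has slope at most $1/T$. The converse comes from the following inequality.

\begin{lemma}\label{L:key}
For the finite-field channel, let $X$ be any input, let $G_Y$ be independent of $(V,X,Z)$, and put $a=I(V;Z|X)$. If $d\le\bar d$ and
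$$I(X;Y|V)-I(X;Z|V)\ge(d-N_Z)TL,$$
then $L\,\Gamma(d)\le a+\Delta$.
\end{lemma}

For $N_Y=N_Z=N$ and $M\ge2N$, the lemma implies
$$I(X;Y|V)-I(X;Z|V)\le T\sqrt{L(a+\Delta)}.$$
This is a square-root inequality of the type introduced in \cite{WOX}, now with a leading constant that a code attains.

\subsection{Fading Channels}

\begin{definition}
For $f:\Lambda_0\times\Lambda^T\to[0,\infty)$ and $b\in\Lambda_0^T$, let
$$f^*(b)=\sup_{v\in\Lambda^T}\sum_{u\in\Lambda_0}f(u,v+\rd{ub}).$$
The \emph{Kakeya constant} $K$ is the least number such that, for all $f$,
\begin{equation}\label{E:K}
\sum_bf^*(b)^{T+1}\le Kq^T\sum_xf(x)^{T+1}.
\end{equation}
\end{definition}

Taking $f$ to be the indicator of a point shows that $K\ge1$.

\begin{theorem}\label{T:fad}
For the real or complex fading channel and every $R_0\ge0$,
$$-c\le C(R_0)-TL\,D(R_0/L)\le c\,(1+\log K).$$
\end{theorem}

For a function $f$ on $\mathbb R^{T+1}$, let $\mathcal M_\eta f(\sigma)$ be its largest average over a tube of length $1$, radius $\eta$ and direction $\sigma$. The Kakeya maximal conjecture in $\mathbb R^{T+1}$ asserts that $\|\mathcal M_\eta f\|_{L^{T+1}(S^T)}\le c_\epsilon\eta^{-\epsilon}\|f\|_{L^{T+1}}$ for every $\epsilon>0$. The next lemma collects known estimates in the form we need. It is proved in Appendix \ref{A:K}.

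\begin{lemma}\label{L:K}
\begin{enumerate}
\item Over $\Fq$, $K\le2^T$.
\item Over $\mathbb R$ or $\mathbb C$ with $T=1$, $K\le cL$.
\item Over $\mathbb R$, the Kakeya maximal conjecture in $\mathbb R^{T+1}$ implies $\log K=o(L)$.
\end{enumerate}
\end{lemma}

Theorem \ref{T:fad} therefore gives the capacity to within $O(\log\log P)$ when $T=1$. For the real channel with $T\ge2$, it gives the degrees of freedom under the conjecture. A proof of the conjecture for $T=2$ appears in the recent preprint \cite{OpenAI}; none of our other statements depends on it.

The overlap of lines affects the capacity itself, and not only our bound on it.

\begin{theorem}\label{T:bes}
For the real fading channel with $M=2$ and $N_Y=N_Z=T=1$, and for each fixed $\rho\in(0,2)$,
$$C(\rho L)=\left(1+\frac\rho2\right)L+\Theta(\log\log P)\qquad\text{as }P\to\infty,$$
where the second term is positive.
\end{theorem}

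\section{The Symmetric Channel}\label{S:sym}

Consider the finite-field channel with $N_Y=N_Z=N$. The function $x\mapsto\Gamma(N+x)$, $x\ge0$, is convex, vanishes at $0$, and lies between $x^2$ and $x^2+1/4$. Hence $D(\rho+\epsilon)-D(\rho)\le\sqrt\epsilon$. Since $D\ge N$, Theorem \ref{T:ff} gives the following.

\begin{corollary}\label{C:ratio}
For the symmetric finite-field channel,
$$1-\frac{2T+N+4}{NTL}\le\frac{C(R_0)}{TL\,D(R_0/L)}\le1+\sqrt{\min\left\{\frac2L,\;\frac{2\log N+4}{N}+\frac2T\right\}}.$$
The ratio tends to $1$, uniformly in the other parameters, if $q\to\infty$ or if $\min\{N,T\}\to\infty$.
\end{corollary}

For example, fix any field, let $M\ge2N$, and let $N\to\infty$ with $T/N\to\tau\in(0,\infty)$ and $R_0/(N^2L)\to r$. Then
$$\frac{C(R_0)}{NTL}\;\to\;1+\min\left\{1,\;\frac{\sqrt{\tau^2+4r}-\tau}{2}\right\}.$$
On the same scale, the cut-set bound is $1+\min\{1,r/\tau\}$.

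\begin{corollary}
Over all discrete memoryless symmetric primitive relay channels of positive capacity, the supremum of the ratio of the cut-set bound to the capacity is $2$.
\end{corollary}
\begin{IEEEproof}
Conditional independence gives $I(X;Y,Z)\le2I(X;Y)$, so the cut-set bound is at most $2C(0)$. For the other direction, take our channel with $M=2N$, $T=1$ and $R_0=NL$, and let $q\to\infty$. A uniform input shows that the cut-set bound is $(2N-o(1))L$. By Corollary \ref{C:ratio}, the capacity is at most $(N+\sqrt N+o(1))L$. Now let $N\to\infty$.
\end{IEEEproof}

\subsection{Cover's Problem on the Critical $R_0$}

Cover's critical rate concerns exact equality with $C(\infty)$. Its first-order counterpart is the least $\rho$ for which $C(\rho L)/C(\infty)\to1$ as $L\to\infty$. For the symmetric finite-field channel, Theorem \ref{T:ff} shows that this is $k(T+k)$, where $k=\min\{N,M-N\}$. With enough transmit antennas, the answer for the fading channel needs no Kakeya conjecture.

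\begin{theorem}\label{T:crit}
Consider the real or complex fading channel with any $T$ and with $M\ge N_Y+N_Z$. For fixed $\rho$, we have $C(\rho L)/C(\infty)\to1$ as $P\to\infty$ if and only if $\rho\ge N_Z(T+N_Y)$.
\end{theorem}

\section{Proof of Theorem \ref{T:ff}}\label{S:ff}

We first derive the upper bound from Lemma \ref{L:key}. Let $R<C(R_0)$ and $d=R/(TL)$. The cut-set bound gives $d\le\bar d$. Since $I(X;Z)\le N_ZTL$, inequality \eqref{E:egn1} gives the hypothesis of the lemma, and so $a\ge L\Gamma(d)-\Delta$. Since $I(X;Y)\le N_YTL$, inequality \eqref{E:egn2} now yields
$$TL(d-N_Y)+L\,\Gamma(d)\le R_0+\Delta,$$
which is the upper bound. We prove the lemma in the next three subsections, and the lower bound in the fourth.

\subsection{Exchanging Rows Along Anti-Diagonals}\label{SS:diag}

Given $G_Y$, choose $E$ uniformly among the invertible $M\times M$ matrices whose first $N_Y$ rows span a space containing the rows of $G_Y$. The law of $E$ is invariant under right multiplication by invertible matrices, so $E$ is uniform. It is also independent of $(V,X,G_Z)$. Put
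$$B=EX,\qquad U=G_ZE^{-1},\qquad Z_i=\Big(U_i,\;\sum_{j=1}^MU_{ij}B_j\Big),$$
where $B_j$ and $U_i$ denote rows. Then $U$ is uniform and independent of $(X,E)$, and given $E$ the list $Z_1,\dots,Z_{N_Z}$ is equivalent to $Z$. Superscripts denote initial segments of these lists. Define
$$F(i,j)=I(X;Z^i,B^j\,|\,V,E).$$
The function $F$ is nondecreasing in both arguments, and it increases by at most $TL$ when $j$ increases by one. Since $G_YX$ is determined by $(G_Y,E,B^{N_Y})$,
\begin{equation}\label{E:ends}
F(0,N_Y)-F(N_Z,0)\ge I(X;Y|V)-I(X;Z|V)\ge(d-N_Z)TL.
\end{equation}

To the entry $(i,j)$ of $U$ we attach the information gained by replacing $Z_i$ with $B_j$:
\begin{equation}\label{E:delta}
\delta_{ij}=F(i-1,j)-F(i,j-1)=I(X;B_j|S)-I(X;Z_i|S),
\end{equation}
where $S=(V,E,Z^{i-1},B^{j-1})$. For $1\le s<\bar d$, the sum over the anti-diagonal $i+j=s+1$ telescopes:
\begin{align*}
\sum_{i=1}^{\min\{s,N_Z\}}\delta_{i,s+1-i}
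&=F(0,s)-F\big(\min\{s,N_Z\},(s-N_Z)^+\big)\\
&\ge F(0,N_Y)-(N_Y-s)^+TL-F(N_Z,0)-(s-N_Z)^+TL\\
&\ge(d-b_s)TL,
\end{align*}
where $b_s=\max\{s,N_Y,N_Z,N_Y+N_Z-s\}$.

For $d\le\bar d$ we have $\sum_{s=1}^{\bar d-1}(d-b_s)^+=\Gamma(d)$. Indeed, both sides vanish for $d\le N$. For an integer $m$ with $N\le m<\bar d$, the slope of the sum on $[m,m+1]$ is the number of $s$ with $N_Y+N_Z-m\le s\le m$. This number is $2m+1-N_Y-N_Z=\Gamma(m+1)-\Gamma(m)$. Since the anti-diagonals are disjoint,
\begin{equation}\label{E:stair}
TL\,\Gamma(d)\le\sum_{i=1}^{N_Z}\sum_{j=1}^{\bar d-1}\delta_{ij}^+.
\end{equation}
This sum has at most $2N^2$ terms. We bound it in two ways, one for each term in the definition of $\Delta$.

\subsection{Via the Kakeya Inequality}\label{SS:kak}

The next lemma holds for all three choices of $\mathbb K$. It is the entropy dual of \eqref{E:K}, obtained as for Brascamp--Lieb inequalities in \cite{CCE}.

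\begin{lemma}\label{L:ent}
Let $X$ be finitely supported, let $A\in\Lambda^T$ and $B\in\Lambda_0^T$ be functions of $X$, and let $u\in\Lambda_0$ have any joint distribution with $X$. Then the point $\pi=(u,A+\rd{uB})$ satisfies
$$H(B)-I(X;\pi)\le T\big(L-H(u|X)\big)+\log K.$$
\end{lemma}
\begin{IEEEproof}
By Jensen's inequality, a discrete random variable $\xi$ and a function $\psi\ge0$ satisfy
\begin{equation}\label{E:gibbs}
H(\xi)+\Ex\log\psi(\xi)\le\log\sum_x\psi(x).
\end{equation}
Let $f^{T+1}$ be the probability mass function of $\pi$. Applying \eqref{E:gibbs} to $u$ for each value of $X$, and averaging, gives
$$H(u|X)-\frac{H(\pi)}{T+1}\le\Ex\log f^*(B).$$
Applying \eqref{E:gibbs} to $B$, and then using \eqref{E:K}, gives
$$H(B)+(T+1)\,\Ex\log f^*(B)\le TL+\log K.$$
Combine the two and substitute $H(\pi)=I(X;\pi)+H(u|X)$.
\end{IEEEproof}

Fix $(i,j)$, and let $u=U_{ij}$, $\xi=(U_{im})_{m>j}$ and $A=\sum_{m>j}U_{im}B_m$. Since $S$ contains $B^{j-1}$, the pair $(S,Z_i)$ determines $\xi$ and $\pi=(u,A+uB_j)$. Therefore
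\begin{align*}
I(X;Z_i|S)&\ge I(X;\xi|S)+I(X;\pi|S,\xi),\\
I(X;B_j|S)&\le I(X;\xi|S)+H(B_j|S,\xi).
\end{align*}
Given $(S,\xi)$, both $A$ and $B_j$ are functions of $X$. Subtracting and applying Lemma \ref{L:ent} conditionally, we obtain
\begin{equation}\label{E:edge}
\delta_{ij}\le T\big(L-H(u|X,S,\xi)\big)+\log K=T\beta_{ij}+\log K,
\end{equation}
where
$$\beta_{ij}=I(U_{ij};V\,|\,X,E,U^{i-1},\xi).$$
The equality holds because $(X,S)$ is equivalent to $(X,V,E,U^{i-1})$, and $u$ is uniform and independent of $(X,E,U^{i-1},\xi)$.

By the chain rule, $\sum_{i,j}\beta_{ij}=I(U;V|X,E)=a$. With $\log K\le T$, inequalities \eqref{E:stair} and \eqref{E:edge} give $L\Gamma(d)\le a+2N^2$.

\subsection{Via Coupling}

For a small field, the term $\log K$ is comparable to a whole packet. In this case we use the randomness of $E$ instead.

Let $g_i$ and $e_j$ be the rows of $G_Z$ and $E$, and let $S'=(V,g^{i-1},g^{i-1}X,e^{j-1},B^{j-1})$. Given $e^{j-1}$, the remaining rows of $E$ are independent of $(V,X,G_Z)$. Hence \eqref{E:delta} becomes
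$$\delta_{ij}=H(e_jX|e_j,S')-I(X;g_i,g_iX|S').$$
Let $\mathcal E$ be the span of $e^{j-1}$. Fix representatives of its $n_j=q^{M-j+1}$ cosets, and let $\bar e$ and $\bar g$ represent $e_j$ and $g_i$. Since $S'$ determines $vX$ for every $v\in\mathcal E$,
$$\delta_{ij}\le H(\bar eX|\bar e,S')-H(\bar gX|\bar g,S').$$
Let $\theta_{ij}$ be the expected total variation distance between the laws of $\bar e$ and $\bar g$ given $(X,S')$. Couple them conditionally on $(X,S')$ so that they differ with probability $\theta_{ij}$. Conditioning on whether they differ costs at most one bit. When they differ we bound the entropy of $\bar eX$ by $TL$, and otherwise it equals that of $\bar gX$. Thus
\begin{equation}\label{E:couple}
\delta_{ij}\le1+\theta_{ij}TL.
\end{equation}

We estimate $\theta_{ij}$ by the leftover hash argument \cite{ILL}. Let $\mu$ be the law of $g_i$ given $(X,V,g^{i-1})$. This is also its law given $(X,S')$, and $\mathcal E$ is independent of $\mu$. Put $\imath(g)=\log(q^M\mu(g))$ and
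$$\lambda_i=\Ex\,\imath(g_i)=I(g_i;V|X,g^{i-1}).$$
Then $\sum_i\lambda_i=a$. Also $\Ex\,\imath(g_i)^+\le\lambda_i+1$, because $x\log(1/x)\le1$ on $(0,1]$.

Let $\mu'$ be the restriction of $\mu$ to $\{\imath\le(j-1)L-2\log N\}$. Let $|\mu'|$ be its mass and $\bar\mu'$ its image on the cosets. Two distinct vectors share a coset of $\mathcal E$ with probability at most $1/n_j$, so
$$\Ex_{\mathcal E}\big\|\bar\mu'-|\mu'|/n_j\big\|_2^2\le\sum_g\mu'(g)^2\le\frac1{N^2n_j}.$$
By the Cauchy--Schwarz inequality, the expected $\ell^1$ norm is at most $1/N$. Since $\bar e$ is uniform on the nonzero cosets,
$$\theta_{ij}\le\Pr\{\imath(g_i)+2\log N>(j-1)L\}+\frac1{2N}+\frac1{n_j}.$$
Summed over $j<\bar d$, the three terms contribute at most $1+(\lambda_i+1+2\log N)/L$, $1$ and $1/2$, respectively. As $L\ge1$,
$$L\sum_{j<\bar d}\theta_{ij}\le\lambda_i+2\log N+4L.$$
Together with \eqref{E:stair} and \eqref{E:couple}, this gives $L\Gamma(d)\le a+2N(\log N+2L+N/T)$. Lemma \ref{L:key} is proved.

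\subsection{Achievability}\label{SS:ach}

If $\hat Z$ is a function of $Z$ with finite entropy, compress-and-forward \cite{CEG}, \cite[Sec.~16.7]{EK} gives
\begin{equation}\label{E:CF}
C(R_0)\ge I(X;Y,\hat Z)-\big(H(\hat Z|Y)-R_0\big)^+,
\end{equation}
and the information quantities may be conditioned on a time-sharing variable. Suppose that for $d=N_Y$, and for each integer $d\in[N,\bar d]$, we can arrange
\begin{equation}\label{E:corner}
I(X;Y,\hat Z)\ge dTL-\epsilon_1,\qquad H(\hat Z)\le\big(T(d-N_Y)+\Gamma(d)\big)L+\epsilon_2.
\end{equation}
Since $\Gamma$ is linear between these points, time sharing then gives $C(R_0)\ge TL\,D(R_0/L)-\epsilon_1-\epsilon_2$.

A uniform $l\times m$ matrix with $l\le m$ has rank $l-r$, where $\Ex q^r=1+(q^l-1)q^{-m}\le2$. Hence $L\,\Ex r\le1$. In particular $\Ex r\le1$, which implies $H(r)\le2$.

Let the first $d$ rows of $X$ be uniform and the others zero, and discard the unused columns of $G_Y$ and $G_Z$. Put $k=d-N_Y$. If $k=0$, the relay is silent. Otherwise fix a subspace $\mathcal W\subset\Fq^d$ of dimension $d-N_Z+k$. When $G_Z$ has rank $N_Z-r$, the intersection of its row space with $\mathcal W$ contains a subspace $\mathcal R$ of dimension $k'=(k-r)^+$. Let $\hat Z$ consist of $\mathcal R$ and the values $vX$ for $v$ in a basis of $\mathcal R$.

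There are fewer than $4q^{k'(d-N_Z+k-k')}\le4q^{k(d-N_Z+r)}$ such subspaces. So the second inequality in \eqref{E:corner} holds with $\epsilon_2=N+4$. Modulo $\mathcal R$, the matrix $G_Y$ is uniform with $d-k'\ge N_Y$ columns. Applying the rank estimate to both matrices gives the first inequality with $\epsilon_1=2T$. This completes the proof of Theorem \ref{T:ff}.

\section{Proof of Theorem \ref{T:fad}}\label{S:fad}

For a random vector $\nu\in\mathbb Z^m$, inequality \eqref{E:gibbs} with $\psi(\nu)=\prod_l(1+|\nu_l|)^{-2}$ gives
\begin{equation}\label{E:round}
H(\nu)\le2m\big(1+\Ex\log(1+\|\nu\|)\big).
\end{equation}
Call a random quantity \emph{tame} if $\Ex\log(1+\|\cdot\|)\le c$. Sums and products of tame quantities are tame. So are a standard Gaussian matrix and, if it is square, its inverse and the reciprocal of its determinant. We use two consequences of \eqref{E:round}. First, the integer part of a tame vector has entropy at most $c$, so a tame vector in $\Lambda^m$ has entropy at most $mL+c$. Second, a vector in $\Lambda^m$ that is known up to $1/Q$ times a tame error has conditional entropy at most $c$.

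\subsection{Achievability}

We verify \eqref{E:corner} with $\epsilon_1,\epsilon_2\le c$. Use $d$ rows of $X$, with entries i.i.d.\ uniform on $\{x\in\Lambda:|x|\le M^{-1/2}\}$. Then $H(X)\ge dTL-c$.

If $k=d-N_Y>0$, write $G_Z=[G_1\;G_2]$ with $G_1$ square, and let $\Psi$ be the first $k$ rows of $G_1^{-1}$. Multiplying its signal by $\Psi$, the relay obtains
$$[\mathrm{Id}_k\;\;0\;\;\Phi]X+P^{-1/2}\Psi W_Z,\qquad\Phi=\Psi G_2.$$
Let $\hat Z$ consist of this matrix and $\Phi$, both rounded to $\Lambda$. They are tame and have $k(T+d-N_Z)$ entries in total, which gives the bound on $H(\hat Z)$.

Let $\Xi$ be the $d\times d$ matrix obtained by stacking $G_Y$ on $\Xi_2=[\mathrm{Id}_k\;\;0\;\;\rd\Phi]$, the latter being empty if $k=0$. The destination knows $\Xi$, and it knows $\Xi X$ up to $1/Q$ times a tame error. Since $\det(\Xi_2\Xi_2^*)\ge1$, we have $|\det\Xi|\ge|\det G'|$, where $G'$ is the restriction of $G_Y$ to $\ker\Xi_2$ in an orthonormal basis. The matrix $G'$ is square and standard Gaussian. By Cramer's rule $\Xi^{-1}$ is tame, and so $H(X|Y,\hat Z)\le c$.

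\subsection{Converse}\label{SS:fadconv}

The Gaussian maximum entropy bound gives
\begin{equation}\label{E:logdet}
I(X;Y)\le N_YTL+c,\quad I(X;Z)\le N_ZTL+c,\quad I(X;Y,Z)\le\bar dTL+c.
\end{equation}
Let $R<C(R_0)$, and take $(V,X)$ from Proposition \ref{P:EGN}. Let $E$ be a unitary matrix, chosen as a function of $G_Y$, whose first $N_Y$ rows span the row space of $G_Y$. We pass to a rounded model, as in \cite{ADT,DJ}:
$$B=\rd{EX},\qquad U=\rd{G_ZE^{-1}},\qquad Z_i=\Big(U_i,\;\sum_j\rd{U_{ij}B_j}\Big).$$
Define $F$, $\delta_{ij}$ and $\beta_{ij}$ as before. The facts used in Sections \ref{SS:diag} and \ref{SS:kak} now hold up to constants.

\begin{enumerate}
\item $H(B_j)\le TL+c$, because $\Ex\|X\|^2\le T$ makes $B_j$ tame.

\item $I(X;Y|V)\le F(0,N_Y)+c$. Indeed, $G_YE^{-1}B$ is determined by $(G_Y,B^{N_Y})$, and $W_Y$ is independent of $(V,X,G_Y)$. Hence
$$I(X;Y|V,G_Y,B^{N_Y})\le h\big(G_YE^{-1}(EX-B)+P^{-1/2}W_Y\big)-h(P^{-1/2}W_Y)\le c,$$
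since the first argument has second moment at most $c/P$.

\item $F(N_Z,0)\le I(X;Z|V)+c$. Indeed, $(Z,E)$ determines $U$, and the sums in the $Z_i$ differ from the relay's signal by at most $c(1+\|G_Z\|+\|X\|+\|W_Z\|)/Q$. Thus $H(Z^{N_Z}|Z,E)\le c$.

\item $\sum_{i,j}\beta_{ij}\le a$ and $\delta_{ij}\le T\beta_{ij}+\log K+c$. The first inequality is the chain rule followed by data processing. For the second, note that the entries of $U$ are i.i.d.\ and independent of $(X,E)$. Each has entropy at least $L$, since the Gaussian density is at most $1$. Therefore $L-H(u|X,S,\xi)\le\beta_{ij}$.

It remains to allow for $u$ and $B_j$ lying outside the unit cube. Split them into integer and fractional parts, $u=u^\circ+\dot u$ and $B_j=B^\circ+\dot B$. Then
$$\rd{uB_j}=u^\circ B_j+\dot uB^\circ+\rd{\dot u\dot B}.$$
Let $A=\sum_{m>j}\rd{U_{im}B_m}$. Given $(u^\circ,B^\circ)$, the point $(u,A+\rd{uB_j})$ is equivalent to $(\dot u,A+u^\circ B_j+\rd{\dot u\dot B})$, to which Lemma \ref{L:ent} applies. This extra conditioning changes each information quantity in the lemma by at most $H(u^\circ,B^\circ)\le c$.
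\end{enumerate}

Put $d=(R-c)/(TL)$, with $c$ large enough. By the cut-set bound, \eqref{E:egn1}, \eqref{E:logdet} and items 2 and 3, we have $d\le\bar d$ and
\begin{equation}\label{E:ends2}
F(0,N_Y)-F(N_Z,0)\ge(d-N_Z)TL.
\end{equation}
By item 1, inequality \eqref{E:stair} holds with an additional $c$ on the right. Item 4 then gives $L\Gamma(d)\le a+c(1+\log K)$. Substituting in \eqref{E:egn2}, and using that $D$ has slope at most $1/T$, completes the proof.

\section{Proof of Theorem \ref{T:bes}}

Here $D(\rho)=1+\rho/2$, so the upper bound follows from Theorem \ref{T:fad} and Lemma \ref{L:K}. For the lower bound we use a family of lines that are well separated at some channel gains and overlap heavily at others. It is a version of the Besicovitch construction in \cite{Keich}.

Let $m=\lfloor\log Q\rfloor$. Identify $\omega\in\{0,1\}^m$ with the integer $\sum_l\omega_l2^{m-l}$, and put
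$$\phi_u(\omega)=\frac14\sum_{l=1}^m\omega_l2^{-l}\Big(u-\frac lm\Big)=:A(\omega)+uB(\omega).$$
We need two properties.
\begin{enumerate}
\item For $u\in[2,3]$, the values lie in $[0,3/4]$, and $\phi_u(\omega+1)-\phi_u(\omega)\ge2^{-m}/4$. This is because the factors $u-l/m$ decrease in $l$ and are at least $1$. Hence the distance modulo $1$ between $\phi_u(\omega)$ and $\phi_u(\omega')$ is at least $2^{-m}|\omega-\omega'|/12$.
\item For $u\in[0,1/2]$, the values meet at most $c2^m/m$ dyadic intervals of length $2^{-m}$. To see this, let $k=\lceil um\rceil$ and fix $\omega_1,\dots,\omega_k$. The remaining bits move $\phi_u$ by at most $\sum_{l>k}2^{-l}(l-k+1)/m\le3\cdot2^{-k}/m$. The number of intervals is therefore at most $3\cdot2^m/m+2^{k+1}$, and $k\le m/2+1$.
\end{enumerate}

Let $\omega$ be uniform, and let $\Theta$ be independent and uniform on $2^{-m}\mathbb Z/\mathbb Z$. The source sends
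$$X=\tfrac12\big((\Theta+A(\omega))\bmod1,\;\;B(\omega)\big)^{\mathsf T}.$$
A receiver with gains $(g_1,g_2)$ and noise $w$ multiplies its signal by $2/g_1$, reduces it modulo $1$, and rounds down to a multiple of $2^{-m}$. With $u=g_2/g_1$, the result is $\Theta+\phi_u(\omega)$ up to an error of at most $2^{-m}(1+4|w/g_1|)$. The factor in parentheses is tame. Let $Y'$ and $Z'$ be the results at the two receivers, together with their gains. The rounded signal is uniform given the gains, so \eqref{E:round} gives
$$I(\Theta,\omega;Y')\ge m-c.$$

Knowing $\Theta$, the relay forms $\hat Z$ as follows. If its own $u$ lies in $[2,3]$, an event of probability $p_1>0$, then $\hat Z$ is the nearest-point estimate $\hat\omega$ of $\omega$. Otherwise $\hat Z$ is an erasure symbol. By property 1, $\hat\omega-\omega$ is tame on this event. Thus
$$H(\hat Z|\omega,\Theta)\le c,\qquad H(\hat Z|Y',\Theta)\ge p_1H(\omega|Y',\Theta)-c.$$
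The destination's $u$ lies in $[0,1/2]$ with probability $p_0>0$. On this event, by property 2 and \eqref{E:round}, its rounded signal has entropy at most $m-\log m+c$ given $\Theta$ and the gains. Hence $H(\omega|Y',\Theta)\ge p_0\log m-c$.

Now use independent random codebooks for $\Theta$ and $\omega$, combining decoding and compression as in \cite[Theorem 7]{CEG}. Both receivers decode the first codeword at any rate below $I(\Theta;Y')=I(\Theta;Z')$ and subtract it. Apply \eqref{E:CF} to the remaining channel, whose input is $\omega$. The total rate is
$$I(\Theta,\omega;Y')-H(\hat Z|\omega,\Theta)+\min\{R_0,\,H(\hat Z|Y',\Theta)\}.$$
With $R_1=p_0p_1\log m$, this shows that $C(R_1)\ge L+R_1-c$. Theorem \ref{T:fad} gives $C(2L)\ge2L-c$. For large $P$ we have $R_1\le\rho L$, and time sharing between these two points yields
$$C(\rho L)\ge\Big(1+\frac\rho2\Big)L+\frac{2-\rho}{4}R_1-c.$$
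Since $\log m=\log\log P+O(1)$, the theorem follows.

\section{Proof of Theorem \ref{T:crit}}\label{S:crit}

By \eqref{E:logdet} and the lower bound in Theorem \ref{T:fad}, $C(\infty)=(N_Y+N_Z)TL+O(1)$, and the stated $\rho$ is sufficient. For necessity, we replace the Kakeya inequality by the fact that two points determine a line.

In the setting of Lemma \ref{L:ent}, let $\pi'$ be a conditionally independent copy of $\pi$ given $X$, with first coordinate $u'$. Put $r=\max\{|u-u'|,1/Q\}$. Given $(\pi,\pi')$, each entry of $B$ has at most $cr^{-\kappa}$ possible values. Hence
$$H(B)\le I(X;\pi,\pi')+T\,\Ex\log(cr^{-\kappa})\le2I(X;\pi)+T\,\Ex\log(cr^{-\kappa}).$$
For fixed $u$ we have $\sum_{u'\in\Lambda_0}r^{-\kappa}\le cqL$. Since $H(u'|u)\ge H(u|X)$, inequality \eqref{E:gibbs} gives $\Ex\log r^{-\kappa}\le L-H(u|X)+\log(cL)$. Using also $H(B)\le TL$, we obtain
$$H(B)-I(X;\pi)\le\frac T2\big(2L-H(u|X)\big)+c\log(2L).$$
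With this in place of Lemma \ref{L:ent}, item 4 of Section \ref{SS:fadconv} becomes
\begin{equation}\label{E:weak}
\delta_{ij}\le\frac T2(L+\beta_{ij})+c\log(2L).
\end{equation}

Suppose that a rate $R=(N_Y+N_Z)TL-o(L)$ lies below $C(R_0)$. For $i\le N_Z$ and $j\le N_Y$, item 1 and \eqref{E:ends2} give
\begin{align*}
\delta_{ij}&\ge F(0,j)-F(N_Z,j-1)\\
&\ge F(0,N_Y)-F(N_Z,0)-(N_Y-1)TL-c\;\ge\;TL-o(L).
\end{align*}
By \eqref{E:weak}, each of these $N_YN_Z$ entries has $\beta_{ij}\ge L-o(L)$. Thus $a\ge N_YN_ZL-o(L)$, and \eqref{E:egn2} gives $R_0\ge N_Z(T+N_Y)L-o(L)$. This proves the theorem.

\section{Conclusion}\label{S:concl}

For the random linear channels studied here, the trade-off between the wasted and the useful part of the relay's message can be computed to first order, and it determines the capacity at every link rate. Up to the error terms of our theorems, the waste is the number of free coefficients in the equations that the relay forwards. Nonlinear codebooks and processing across blocks can improve only the lower order terms, and Theorem \ref{T:bes} shows that they sometimes do.

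Our additive constants make the method uninformative for small alphabets, such as that of the binary symmetric channel. For fading with $T\ge2$, our upper bound is only as good as the available estimate of $K$. The coefficient of $\log\log P$ in Theorem \ref{T:bes} also remains to be found.

\appendices

\section{Proof of Proposition \ref{P:EGN}}\label{A:EGN}

In this appendix, indices refer to channel uses. For $R<C(R_0)$, Fano's inequality provides a code with $nR\le I(X^n;Y^n,I_n)$. Let $V_t=(I_n,Z^{t-1},Y_{t+1}^n)$. Replacing $Y_t$ by $Z_t$, one index at a time, gives
\begin{align*}
I(X^n;Y^n,I_n)-I(X^n;Z^n)&=\sum_t\big[I(X^n;Y_t|V_t)-I(X^n;Z_t|V_t)\big]\\
&\le\sum_t\big[I(X_t;Y_t|V_t)-I(X_t;Z_t|V_t)\big],
\end{align*}
because $Y_t$ is independent of $(X^n,V_t)$ given $X_t$. Since $Y^n$ and $Z^n$ are independent given $X^n$, we also have
$$I(X^n;Y^n,I_n)\le I(X^n;Y^n)+nR_0-H(I_n|X^n)$$
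and
$$H(I_n|X^n)=\sum_tI(I_n;Z_t|X^n,Z^{t-1})=\sum_tI(V_t,X^n;Z_t|X_t)\ge\sum_tI(V_t;Z_t|X_t).$$
Let $J$ be an independent uniform index, and put $(X,Y,Z)=(X_J,Y_J,Z_J)$ and $V=(V_J,J)$. Since $I(X^n;Y^n)\le nI(X;Y)$, and likewise for $Z$, inequalities \eqref{E:egn1} and \eqref{E:egn2} follow.

\section{Proof of Lemma \ref{L:K}}\label{A:K}

\subsection{Finite Fields}
That $K$ is bounded in terms of $T$ alone is \cite[Theorem 1.3]{EOT}, and Dhar \cite{Dhar} obtained nearly sharp constants. For completeness we derive the constant used here, by the method of multiplicities of \cite{DKSS,BC}. Derivatives are Hasse derivatives.

Fix $f$, and let $\tau\to\infty$. Let $\mathcal J$ be the space of polynomials in $(u,x_1,\dots,x_T)$ that vanish to order at least $\lceil\tau f(z)\rceil$ at every $z\in\Fq^{T+1}$. Let $c_e$ be the codimension, among forms of degree $e$, of the degree-$e$ parts $p_e$ of those $p\in\mathcal J$ that have degree at most $e$. Counting the conditions that define $\mathcal J$ gives
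\begin{equation}\label{E:codim}
\sum_{e\ge0}c_e\le\operatorname{codim}\mathcal J\le\frac{\tau^{T+1}}{(T+1)!}\sum_zf(z)^{T+1}+O(\tau^T).
\end{equation}

Take such a $p$, and a derivative $p^{(\alpha)}$ in the variables $x$. Its restriction to a line attaining $f^*(b)$ has degree at most $e-|\alpha|$ and has at least $\tau f^*(b)-q|\alpha|$ zeros, counted with multiplicity. If $q|\alpha|<\tau f^*(b)-e$, the restriction vanishes identically. Its coefficient of $u^{e-|\alpha|}$ then gives
\begin{equation}\label{E:cond}
p_e^{(\alpha)}(1,b)=0.
\end{equation}

Setting $u=1$ identifies forms of degree $e$ with polynomials in $x$ of degree at most $e$. On this space, the conditions \eqref{E:cond} with $q|\alpha|<e-qT$ are linearly independent. Indeed, the polynomial
$$\prod_{l=1}^T\big(1-(x_l-b_l)^{q-1}\big)(x_l^q-x_l)^{\alpha_l}$$
has degree at most $e$. Its Taylor expansion up to order $|\alpha|$ is $\pm(x-b)^\alpha$ at $b$ and zero at every other point of $\Fq^T$, so these polynomials form a triangular system for the conditions.

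At least $y^T/T!$ multi-indices have $|\alpha|<y$, for $y\ge0$. Therefore
\begin{align*}
\sum_ec_e&\ge\frac1{T!\,q^T}\sum_b\sum_e\Big(\min\{e-qT,\;\tau f^*(b)-e\}^+\Big)^T\\
&=\frac{\tau^{T+1}}{(T+1)!\,(2q)^T}\sum_bf^*(b)^{T+1}-O(\tau^T).
\end{align*}
Comparison with \eqref{E:codim} gives $K\le2^T$.

\subsection{The Case $T=1$}
This is C\'ordoba's argument \cite{Cordoba}. For each $b\in\Lambda_0$, choose any line $\ell_b=\{(u,v_b+\rd{ub}):u\in\Lambda_0\}$. If $\ell_b$ and $\ell_{b'}$ meet above both $u_1$ and $u_2$, then $|u_1-u_2|\,|b-b'|\le c/Q$. Hence $|\ell_b\cap\ell_{b'}|\le c|b-b'|^{-\kappa}$ for $b\ne b'$. Every row sum of the Gram matrix $(|\ell_b\cap\ell_{b'}|)$ is therefore at most
$$q+c\sum_{b'\ne b}|b-b'|^{-\kappa}\le cqL.$$
This bounds its operator norm, so $\sum_b(\sum_{z\in\ell_b}f(z))^2\le cqL\sum_zf(z)^2$.

\subsection{The Real Case With General $T$}
Let $\eta=1/Q$, and let $\tilde f$ equal $f(z)$ on the cube $z+[0,\eta)^{T+1}$ and zero outside these cubes. Let $\sigma$ be within distance $\eta$ of the direction of $(1,b)$. The cubes along a discrete line of slope $b$ are covered by $c$ unit tubes of radius $\eta$ and direction $\sigma$. Thus $\eta f^*(b)\le c\,\mathcal M_\eta\tilde f(\sigma)$. As $b$ varies, these caps of directions have measure at least $\eta^T/c$ and overlap at most $c$ times. The conjecture therefore gives
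$$\eta^{2T+1}\sum_bf^*(b)^{T+1}\le c_\epsilon\eta^{-\epsilon}\eta^{T+1}\sum_zf(z)^{T+1}$$
for every $\epsilon>0$. That is, $K\le c_\epsilon Q^\epsilon$.

\end{document}
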